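# The Cost of Missing Information for Composite Formulas in the GUHA Method

Claude

*Autonomous unpublished manuscript*

We ask how many objects are needed to detect an association between a composite formula and a further attribute when data items are erased independently with a known probability $\varepsilon$. For conjunctions of $k$ disjunctions on disjoint sets of attributes, the worst-case number is $\exp(k^{\alpha+o(1)})$, where $\alpha=1/3$ for $\varepsilon\le1/2$ and $\alpha=(3\varepsilon-1)/(5\varepsilon-1)$ for $\varepsilon>1/2$. The lower bound holds for every decision function, even if the association is almost perfect. For formulas of depth three in $n$ attributes, each used once, the worst-case number is $\exp(n^{1/2+o(1)})$ for every fixed $\varepsilon\in(0,1)$.

---

A GUHA procedure [2] evaluates sentences $q(\varphi,\psi)$, where $\varphi,\psi$ are Boolean combinations of attributes and the quantifier $q$ is typically a test of association. Havránek [1] compared three extensions of $q$ to data containing the missing value $\times$: the secured, the optimistic and the unbiased one. The last evaluates $\varphi,\psi$ in three-valued logic and drops the objects for which a value stays undetermined. By [1, 3.10–3.11], it accepts with the same probability as $q$ does on complete data, provided that the two columns are polluted independently of their contents and that this probability does not depend on the sample size.

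It would be useful to have such a result, at least approximately, when the pollution acts on the attributes from which $\varphi$ is built. Two known facts bear on this.

(i) Deletion itself fails. Whether a composite formula stays undetermined depends on the values of its attributes, even if these are missing completely at random [4], [5].

(ii) For a single elementary conjunction or disjunction there is a remedy. Estimating its probability from erased data is the *lossy population recovery* problem [6], [7]. At fixed accuracy, a number of objects independent of the length of the formula suffices [8], [9].

The next class of formulas consists of conjunctions of disjunctions, which later GUHA procedures admit (cf. [3]). We show that for this class no remedy exists until the sample is of stretched exponential size, and we determine the exponent. It is constant up to the pollution rate $1/2$ and then increases continuously from $1/3$ to $1/2$.

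The closest earlier results are those of Polyanskiy, Suresh and Wu [8] and De, O'Donnell and Servedio [9]. They concern the probability of one string. In particular, [8] finds a transition at $\varepsilon=1/2$ in the polynomial dependence on the accuracy, and both papers find the bound $\exp(\Theta(k^{1/3}))$ for $k$ bits observed with random flips. We use their upper bounds as tools. Kou, Wang and Meka [10] prove tight exponential bounds for learning halfspaces with a margin from erased data; there the pollution rate affects only a constant factor in the exponent. Bogdanov, Mande, Thaler and Williamson [11] construct distributions that a conjunction distinguishes but small sets of coordinates do not. To our knowledge, the bounds for conjunctions of disjunctions and the lower bound for depth three are new. Borrowed techniques are credited where they are used.

## 1. THE PROBLEM AND THE RESULTS

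**1.0.** The data consist of $m$ independent rows $(X,Y)\in\{0,1\}^n\times\{0,1\}$ with a common unknown distribution. A known formula $\varphi$ is evaluated on $X$, and $Y$ is the value of a further attribute. The pollution replaces each entry of $X$ by $\times$ with probability $\varepsilon$, independently of everything else. We leave $Y$ intact. Polluting it in the same way would change the sample sizes below only by a constant factor, since the affected rows can be dropped.

Fix $\varepsilon\in(0,1)$ and $\gamma\in(0,1/4)$, and put
$$\nu=1-\varepsilon,\qquad \kappa=\max\{1,\varepsilon/\nu\},\qquad \alpha=\frac{2\kappa-1}{4\kappa-1}=\begin{cases}1/3,&\varepsilon\le 1/2,\\[2pt] \dfrac{3\varepsilon-1}{5\varepsilon-1},&\varepsilon>1/2.\end{cases}$$
Positive constants $c,C$, implied constants and the meaning of "large" depend only on $\varepsilon,\gamma$. Logarithms are natural. For a signed measure $\mu$ on a Boolean cube, $\mu^\times$ is its image under the pollution, $\|\mu\|$ is its $\ell_1$-norm, and $\mu(\varphi)$ is the mass of the set where $\varphi$ is true.

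**1.1.** A *decision function* is any randomized map from polluted matrices to $\{0,1\}$. It may use $\varphi$, $\varepsilon$ and all columns. Let $m(\varphi)$ be the least $m$ for which some decision function accepts

- with probability at most $1/3$ whenever $\varphi(X)$ and $Y$ are independent, and
- with probability at least $2/3$ whenever $\operatorname{cov}(\varphi(X),Y)\ge\gamma$.

For complete data, this number is bounded independently of $\varphi$. A covariance close to $1/4$ means that $\varphi(X)=Y$ with probability close to $1$.

A formula is *read-once* if no attribute occurs in it twice. Let $m_k$ be the supremum of $m(\varphi)$ over all read-once conjunctions of $k$ elementary disjunctions (*clauses*) of arbitrary lengths. We may assume that all literals are positive. Appending always true clauses on dummy attributes shows that $m_k$ is non-decreasing.

**1.2. Theorem.** *Let $k$ be large.*

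*(i) If $\varepsilon\le1/2$, then $\;c\,k^{1/3}\le\log m_k\le C\,k^{1/3}$.*

*(ii) If $\varepsilon>1/2$, then $\;k^{\alpha}/(\log k)^6\le\log m_k\le C\,k^{\alpha}\log k$.*

*The lower bounds hold already for clauses of length $O(\log k)$ in (i) and of length at most $(\log k)^4$ in (ii).*

Thus the worst case among such formulas in $n$ attributes is $\exp(n^{\alpha+o(1)})$, with $\alpha<1/2$. One more level of connectives raises the exponent to $1/2$.

**1.3. Theorem.** *For large $n$ there is a read-once formula $\varphi$ of depth three in at most $n$ attributes such that*
$$\log m(\varphi)\ge c\sqrt{\frac{n}{\log n\,\log\log n}}.$$
*Every formula in $\&,\vee,\neg$ with at most $n$ occurrences of attributes satisfies $\log m(\varphi)\le C\sqrt n$.*

The last sentence is a short consequence of known results and is included for comparison. We shall use two standard reductions.

**1.4. Fact.** *(a) If distributions $A,B$ satisfy $A(\varphi)-B(\varphi)\ge4\gamma$ and $\|A^\times-B^\times\|\le\rho$, then $m(\varphi)\ge1/\rho$.*

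*(b) Let $G$ be a function of the polluted row $X$ with $|G|\le W$ and $|\mathsf E[G\mid X=x]-\varphi(x)|\le\gamma/2$ for all $x$. Then $m(\varphi)\le2\lceil48W^2/\gamma^2\rceil$.*

Proof. (a) Let $Y$ be a fair bit. In the first model, $X\sim B$ independently of $Y$. In the second, $X\sim A$ if $Y=1$ and $X\sim B$ if $Y=0$, so the covariance is $(A(\varphi)-B(\varphi))/4\ge\gamma$. The laws of one polluted row are at $\ell_1$-distance at most $\rho/2$. Hence the acceptance probabilities of any decision function in the two models differ by at most $m\rho/4$.

(b) Since $\mathsf E|Y-\mathsf EY|\le1/2$, the covariances of $Y$ with $G$ and with $\varphi(X)$ differ by at most $\gamma/4$. For two objects, the statistic $(G_1-G_2)(Y_1-Y_2)/2$ has mean $\operatorname{cov}(G,Y)$ and absolute value at most $W$. Average it over $\lceil48W^2/\gamma^2\rceil$ disjoint pairs, accept if the average exceeds $\gamma/2$, and apply Chebyshev's inequality. ∎

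## 2. THE LOWER BOUND

**2.0.** Let $\theta$ be a formula in $w$ attributes. An *$(a,\chi)$-screen* for $\theta$ consists of a distribution $P$ and a signed measure $\Delta$ of total mass zero on $\{0,1\}^w$ such that
$$|\Delta|\le P\ \text{ pointwise},\qquad \Delta(\neg\theta)=P(\neg\theta)=a,\qquad \sum_y\frac{\Delta^\times(y)^2}{P^\times(y)}\le\chi ,$$
with $0/0=0$. For $t\in[-1,1]$, the measure $P_t=P+t\Delta$ is then a distribution under which $\theta$ is false with probability $a(1+t)$. A small $\chi$ means that the pollution hides $t$.

We shall find screens for a short clause with $\chi$ roughly $a^{2\kappa}$. The next lemma applies as long as $k\chi$ is below $\sqrt{ka}$, and the equation $ka^{2\kappa}=\sqrt{ka}$ gives $\sqrt{ka}=k^\alpha$. Its proof combines moment matching (cf. [12]) with the use of Markov's inequality familiar from [13].

**2.1. Lemma.** *Let $0<\eta<1/2$ and $c_\eta=(\eta/(2\log(1/\eta)))^{1/2}$. Let $\theta$ have an $(a,\chi)$-screen, and let $\varphi$ be the conjunction of $k$ copies of $\theta$ on disjoint attributes. Suppose that an integer $L\ge1$ satisfies*
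$$4ek\chi\le L\le c_\eta\sqrt{ka}.$$
*Then there are mixtures $A,B$ of the distributions $P_t^{\otimes k}$ with*
$$A(\varphi)-B(\varphi)\ge1-2\eta,\qquad \|A^\times-B^\times\|\le2\,(ek\chi/L)^{L/2}\le2^{1-L}.$$

Proof. Put $v(t)=P_t^{\otimes k}(\varphi)=(1-a(1+t))^k$ and $t_0=\log(1/\eta)/(ka)$. Then
$$t_0\le\eta/(2L^2),\qquad v(-1)=1,\qquad v(-1+t_0)\le\eta.$$
Suppose that a polynomial $p$ of degree at most $L$ satisfies $|p-v|\le1/2-\eta$ on $[-1,1]$. Then $|p-1/2|\le1$ there, so $|p'|\le L^2$ by Markov's inequality. But $p(-1)\ge1/2+\eta$ and $p(-1+t_0)\le1/2$. This gives $\eta\le t_0L^2\le\eta/2$, a contradiction.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[-1,1]$ of norm $1$ which annihilates all polynomials of degree at most $L$ and has $\int v\,d\sigma\ge1/2-\eta$. Its positive and negative parts have mass $1/2$ each. Put
$$A=2\int P_t^{\otimes k}\,d\sigma_+,\qquad B=2\int P_t^{\otimes k}\,d\sigma_- .$$
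Then $A(\varphi)-B(\varphi)\ge1-2\eta$.

Under $P^\times$, the function $r=\Delta^\times/P^\times$ has mean zero and second moment at most $\chi$. The density of $A^\times-B^\times$ with respect to $(P^\times)^{\otimes k}$ is
$$2\int\prod_{i=1}^k(1+t\,r(y_i))\,d\sigma=2\sum_{|S|>L}\Big(\int t^{|S|}d\sigma\Big)\prod_{i\in S}r(y_i),$$
where $S\subseteq\{1,\dots,k\}$. The products for different $S$ are orthogonal. Writing $\lambda=ek\chi/L\le1/4$, we get from the Cauchy–Schwarz inequality
$$\|A^\times-B^\times\|^2\le4\sum_{l>L}\binom kl\chi^l\le4\sum_{l>L}\lambda^l\le4\lambda^L.\qquad∎$$

**2.2.** Let now $\theta=x_1\vee\dots\vee x_w$, and let $Q_j$ be the uniform distribution on the vectors with exactly $j$ ones. Our measures $P,\Delta$ will be linear combinations of the $Q_j$.

The number $s$ of unpolluted positions has the law $\mathrm{Bin}(w,\nu)$. Given these positions, let $P_s(u)$ and $\Delta_s(u)$ be the masses of the event that exactly $u$ of them carry a one. By symmetry, the sum in 2.0 equals $\mathsf E\chi_s$, where
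$$\chi_s=\sum_{u=0}^s\frac{\Delta_s(u)^2}{P_s(u)}.$$
Since $|\Delta|\le P$, we always have $\chi_s\le1$.

**2.3. Lemma.** *For every $\varepsilon\in(0,1)$ and $0<a\le1/2$, a clause of length $w=\lceil4\varepsilon^{-2}\log(1/a)\rceil$ has an $(a,5a^2/\varepsilon)$-screen.*

Proof. Take $P=aQ_0+(1-a)Q_1$ and $\Delta=a(Q_0-Q_1)$. With $p=s/w$, we have
$$\Delta_s(0)=-\Delta_s(1)=ap,\qquad P_s(1)=(1-a)p,\qquad P_s(0)\ge1-p.$$
If $p\le1-\varepsilon/2$, then $\chi_s\le a^2/(1-p)+2a^2\le4a^2/\varepsilon$. By Hoeffding's inequality, the other values of $s$ have total probability at most $e^{-\varepsilon^2w/2}\le a^2$. ∎

**2.4. Lemma.** *Let $\varepsilon>1/2$ and let $\beta$ be a large integer. A clause of length $w=\beta^4$ has an $(a,\chi)$-screen with*
$$a=\frac{e^{-\beta}}{4\beta^4},\qquad \chi=C\beta^8e^{-2\kappa\beta}.$$

The exponential function used below comes from the method of [8]. The lower bound stated there for $\varepsilon>1/2$ needs a length polynomial in $1/a$. We need a polylogarithmic length, and also the pointwise domination $|\Delta|\le P$.

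Proof. (i) *An auxiliary polynomial.* Put $\xi=1/\beta$, $r=1/(1+\xi)$, $J=\beta^3$, and
$$H(x)=\exp\Big(-\beta\,\frac{1+rx}{1-rx}\Big),\qquad \Omega=\{x\in\mathbb C:|x-\varepsilon|\le\nu+\xi/2\}.$$
Since $|H|\le1$ for $|x|<1/r$, the $j$-th Taylor coefficient of $H$, which is real, has absolute value at most $r^j$.

For $x\in\Omega$, the point $1-rx$ lies in the open disc with centre and radius both equal to $\varrho=r(\nu+\xi)$. Hence $\operatorname{Re}\,(1-rx)^{-1}\ge1/(2\varrho)$, and
$$\operatorname{Re}\frac{1+rx}{1-rx}\ge\frac1\varrho-1=\frac{\varepsilon}{\nu+\xi}\ge\kappa-\frac{\kappa\xi}{\nu}.$$
Thus $|H|\le Ce^{-\kappa\beta}$ on $\Omega$.

Let $H_J$ be the Taylor polynomial of degree $J$. On $\Omega$ we have $r|x|\le1-\xi/4$, so
$$|H-H_J|\le4\beta e^{-\beta^2/4}\le e^{-\kappa\beta}.$$
Put $D(x)=H_J(x)-H_J(1)\,x=\sum_{j\le J}D_jx^j$. As $1\in\Omega$, we obtain
$$D(1)=0,\qquad D_0=e^{-\beta},\qquad |D_j|\le2,\qquad |D|\le Ce^{-\kappa\beta}\ \text{ on }\Omega. \tag{1}$$

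(ii) *The measures.* Define
$$\Delta=\frac1{4w}\sum_{j\le J}D_jQ_j,\qquad P=aQ_0+\frac{1-a}{w}\sum_{j=1}^wQ_j .$$
By (1), $\Delta$ has total mass zero, $|\Delta|\le P$, and $\Delta(\neg\theta)=P(\neg\theta)=a$.

The distribution $(w+1)^{-1}\sum_{j=0}^wQ_j$ is that of independent bits with a common, uniformly distributed bias. Under it, the number of ones on $s$ given positions is uniform on $\{0,\dots,s\}$. Removing the term $Q_0$, we see that for $s<w$ and every $0\le u\le s$,
$$P_s(u)\ge\frac{1-a}{w}\Big(\frac{w+1}{s+1}-1\Big)\ge\frac1{2w^2}. \tag{2}$$

(iii) *Typical values of $s$.* Suppose that $|s/w-\nu|\le\xi/8$. Put $\nu'=s/w$ and $\varepsilon'=1-\nu'$. For large $\beta$ we have $0<\nu'\le\varepsilon'$. Consider
$$\Gamma(y,z)=\sum_{j\le J}D_j\,p^jq^{w-j},\qquad p=\varepsilon'+\nu'y,\quad q=\varepsilon'+\nu'z .$$
The product $p^jq^{w-j}$ is the generating function of the numbers of observed ones and zeros when a vector with $j$ ones is polluted at rate $\varepsilon'$. The coefficient of $y^uz^{s-u}$ in $\Gamma$ is therefore $4w\,b\,\Delta_s(u)$, where $b=\Pr(\mathrm{Bin}(w,\nu')=s)$. Since $s$ is a mode of this binomial law, $b\ge1/(w+1)$.

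Let $|y|=|z|=1$. Then $|p|,|q|\le1$ and $|p-\varepsilon|\le\nu+\xi/4$. There are two cases.

If $|q-1|\le\xi/8$, then $|p/q-p|\le\xi/4$. So $p/q\in\Omega$, and $|\Gamma|=|q|^w|D(p/q)|\le Ce^{-\kappa\beta}$.

If $|q-1|>\xi/8$, then $|q|^2=1-(\varepsilon'/\nu')|q-1|^2\le1-\xi^2/64$, and
$$|\Gamma|\le2(J+1)|q|^{w-J}\le2(\beta^3+1)\,e^{-(\beta^2-\beta)/128}\le e^{-\kappa\beta}.$$

Parseval's identity and $4wb\ge1$ now give $\sum_u\Delta_s(u)^2\le Ce^{-2\kappa\beta}$. By (2), $\chi_s\le Cw^2e^{-2\kappa\beta}$.

(iv) *The other values of $s$.* By Hoeffding's inequality, they have total probability at most $2e^{-\beta^2/32}\le e^{-2\kappa\beta}$, and $\chi_s\le1$ for them. Hence $\mathsf E\chi_s\le C\beta^8e^{-2\kappa\beta}$. ∎

**2.5. Proof of the lower bounds in Theorem 1.2.** Take $\eta=(1-4\gamma)/2$ and $L=\lfloor c_\eta\sqrt{ka}\rfloor$. Once $4ek\chi\le L$ is verified, Lemma 2.1 and Fact 1.4(a) give $m_k\ge2^{L-1}$.

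(i) Use Lemma 2.3 with $a=bk^{-1/3}$. Then $4ek\chi=20e\,b^2k^{1/3}/\varepsilon$ and $L=\lfloor c_\eta\sqrt b\,k^{1/3}\rfloor$. The condition holds if $b$ is a sufficiently small constant. This argument is valid for every $\varepsilon\in(0,1)$.

(ii) Use Lemma 2.4 with the least integer $\beta$ such that $e^{(4\kappa-1)\beta}\ge k(\log k)^{21}$. Since $4\kappa-1>3$, we have $\beta\le\log k$ and $e^\beta\le e\,k^{1/(4\kappa-1)}(\log k)^7$. Therefore
$$\sqrt{ka}\ge\frac{c\,k^\alpha}{(\log k)^{11/2}},\qquad \frac{k\chi}{\sqrt{ka}}\le C\big(k\beta^{20}e^{-(4\kappa-1)\beta}\big)^{1/2}\le\frac C{\sqrt{\log k}} .$$
For large $k$ the condition holds, and $(L-1)\log2\ge k^\alpha/(\log k)^6$. ∎

## 3. THE UPPER BOUND

**3.0.** We use two published results.

(A) ([8, Theorem 3]; see also [9].) Suppose that strings are drawn from an unknown distribution on $\{0,1\}^k$ and that each bit is flipped independently with probability $1/3$. The probability of a given string can be estimated to any fixed accuracy, with any fixed confidence, from $\exp(O(k^{1/3}))$ samples.

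(B) ([8, Proposition 9 and the duality (16)–(20)].) For $\varepsilon>1/2$, $0<\delta<1$ and every $w$, there is a function $g:\{0,\dots,w\}\to\mathbb R$ with
$$\max_{0\le j\le w}\big|\mathsf E\,g(\mathrm{Bin}(j,\nu))-\mathbf 1[j=0]\big|+\delta^\kappa\max|g|\le\delta .$$

Applying (B) with $\delta/2$ and dividing by $g(0)$, we get a function $g_\delta$ with
$$g_\delta(0)=1,\qquad |g_\delta|\le2^\kappa\delta^{1-\kappa},\qquad |\mathsf E\,g_\delta(\mathrm{Bin}(j,\nu))|\le\delta\quad(1\le j\le w). \tag{3}$$
We take for $w$ the greatest length of a clause.

For a row $x$, let $j_i$ be the number of ones in the $i$-th clause, and let $U_i$ be the number of them surviving the pollution. Given $x$, the variables $U_i\sim\mathrm{Bin}(j_i,\nu)$ are independent. Let $Z=\{i:j_i=0\}$ be the set of false clauses, and $K=|Z|$. Thus $\varphi(x)=\mathbf 1[K=0]$.

**3.1. Proof of the upper bound in Theorem 1.2(i).** For $\varepsilon\le1/2$, the known estimator $g(u)=(-\varepsilon/\nu)^u$ [6], [8] satisfies $|g|\le1$ and $\mathsf E\,g(U_i)=\mathbf 1[j_i=0]$. Replace the $i$-th clause by a random bit equal to $1$ with probability $(2-g(U_i))/3$. Given $x$, these bits are the truth values of the clauses, flipped independently with probability $1/3$. We can flip $Y$ in the same way.

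By (A), $\exp(O(k^{1/3}))$ objects suffice to estimate each of $\Pr(\varphi=1)$, $\Pr(Y=1)$ and $\Pr(\varphi=1,Y=1)$ within $\gamma/8$ with probability $0.9$. We take the estimates in $[0,1]$. With probability at least $0.7$, they determine the covariance within $3\gamma/8$. Accept if the estimated covariance exceeds $\gamma/2$. ∎

**3.2.** Let now $\varepsilon>1/2$. Here the bias in (3) cannot be removed cheaply, and we use two accuracies at once. Coarse estimates for all clauses cut off the rows with many false clauses. On the remaining rows, a polynomial of low degree recognizes $K=0$, and each of its monomials needs fine estimates for only a few clauses. Approximating on a short range and suppressing the growth outside it is a familiar device for polynomials (cf. [15]). The additional difficulty here is that the cut-off and the polynomial must be estimated from the same polluted row.

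Put
$$\eta=\gamma/4,\qquad \delta=k^{-1/(4\kappa-1)},\qquad N=k\delta=k^{2\alpha},\qquad g=g_\delta,\qquad M=2^\kappa\delta^{1-\kappa}.$$
Then $|g|\le M$ and $kM^2=4^\kappa N^{3/2}$. Choose a constant $\Lambda\ge6$ with $\Lambda^{3/2}\ge8\cdot4^\kappa(4/\sqrt\eta+1)$, and put $R=\Lambda N$ and $d=\lceil\sqrt{R/\eta}\,\rceil$. With the Chebyshev polynomial $T_d$, define
$$f(t)=\frac{T_d\big(1+2(1-t)/R\big)}{T_d(1+2/R)},\qquad F(t)=\max_{l=0,1,\dots,t}|f(l)|,$$
$$\tau(x)=\Pr\Big(\sum_{i=1}^kg(U_i)\le2N\Bigm|X=x\Big).$$

**3.3. Lemma.** *For large $k$ and every row $x$,*
$$|f(K)\tau(x)-\varphi(x)|\le\eta\qquad\text{and}\qquad F(K)\tau(x)\le1 .$$

Proof. The denominator of $f$ is at least $1+2d^2/R\ge1/\eta$. So $f(0)=1$ and $|f|\le\eta$ on $[1,R]$.

For $t\ge R$, use $|T_d(y)|\le\max\{1,2|y|\}^d$, $\log(4u)\le2\sqrt u$ and $d\le2\sqrt{R/\eta}$ to get
$$|f(t)|\le(4t/R)^d\le e^{4\sqrt{t/\eta}}.$$
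Thus $F(K)=1$ for $K\le R$, and $F(K)\le e^{4\sqrt{K/\eta}}$ for all $K$. This settles the case $1\le K\le R$.

By (3), the mean of $\sum_i g(U_i)$ differs from $K$ by at most $N$. If $K=0$, Hoeffding's inequality gives
$$1-\tau(x)\le\exp\Big(-\frac{N^2}{2kM^2}\Big)=\exp\Big(-\frac{\sqrt N}{2\cdot4^\kappa}\Big)\le\eta .$$
If $K>R$, the mean exceeds $2N$ by at least $K/2$, and
$$\tau(x)\le\exp\Big(-\frac{K^2}{8\cdot4^\kappa N^{3/2}}\Big)\le\exp\Big(-\frac{\Lambda^{3/2}\sqrt K}{8\cdot4^\kappa}\Big)\le e^{-4\sqrt{K/\eta}-\sqrt K}.$$
In this case $F(K)\tau(x)\le e^{-\sqrt R}\le\eta$. ∎

**3.4. Proof of the upper bound in Theorem 1.2(ii).** Let $\partial f(t)=f(t+1)-f(t)$ and $c_l=\partial^lf(0)$. Then $c_l=0$ for $l>d$. Since $d\le R$ for large $k$, we have $|c_l|\le2^l$. Put $\delta'=\eta/(4k)$ and $h=g_{\delta'}$. Define the statistic
$$G=\sum_{S\subseteq\{1,\dots,k\}}c_{|S|}\,\prod_{i\in S}h(U_i)\cdot\mathbf 1\Big[\,|S|+\sum_{i\notin S}g(U_i)\le2N\Big].$$
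Only the sets with $|S|\le d$ contribute. By (3),
$$|G|\le(1+2k\max|h|)^d\le\exp(Ck^\alpha\log k). \tag{4}$$

Fix $x$, and write $h_i=\mathsf E\,h(U_i)$. Then $h_i=1$ for $i\in Z$, and $|h_i|\le\delta'$ otherwise. Let $x^S$ be the row obtained from $x$ by setting to zero all attributes of the clauses in $S$.

In each term of $G$, the product and the indicator depend on disjoint sets of clauses, so they are independent. Since $g(0)=1$, the indicator has mean $\tau(x^S)$. Hence
$$\mathsf E[G\mid X=x]=\sum_Sc_{|S|}\,\tau(x^S)\prod_{i\in S}h_i .$$
Split $S$ into $S\cap Z$ and $V=S\setminus Z$. We have $x^S=x^V$, and Newton's formula gives $\sum_l\binom Kl c_{l+|V|}=\partial^{|V|}f(K)$. Summing over $S\cap Z$ first, we obtain
$$\mathsf E[G\mid X=x]=\sum_{V:\,V\cap Z=\emptyset}\partial^{|V|}f(K)\;\tau(x^V)\prod_{i\in V}h_i .$$

The term $V=\emptyset$ equals $f(K)\tau(x)$. For the other terms, $|\partial^{|V|}f(K)|\le2^{|V|}F(K+|V|)$, and the row $x^V$ has exactly $K+|V|$ false clauses. Lemma 3.3, applied to $x^V$, bounds the absolute value of such a term by $(2\delta')^{|V|}$. Together these terms contribute at most
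$$(1+2\delta')^k-1\le e^{\eta/2}-1\le\eta .$$
By Lemma 3.3 again, $|\mathsf E[G\mid X=x]-\varphi(x)|\le2\eta=\gamma/2$. Now apply (4) and Fact 1.4(b). ∎

## 4. FORMULAS OF DEPTH THREE

**4.0.** We apply Lemma 2.1 twice. The first application yields a screen with constant $a$ and very small $\chi$. As in hardness amplification for approximate degree [14], it matters that one of the two inner distributions never gives the inner formula the wrong value.

**4.1. Lemma.** *For large $k$ there is a read-once disjunction of elementary conjunctions, in $O((\log k)^3\log\log k)$ attributes, which has an $(a,k^{-2})$-screen with $a\ge1/4$.*

Proof. Carry out the construction 2.5(i) with $\eta=1/4$ and with $l$ clauses. We get a formula $\varphi_0$ in $O(l\log l)$ attributes and distributions $A,B$ such that
$$A(\varphi_0)-B(\varphi_0)\ge1/2,\qquad \|A^\times-B^\times\|\le2e^{-cl^{1/3}}.$$
For a suitable $l=\lceil C(\log k)^3\rceil$, the last bound is at most $k^{-2}$.

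For the screen of Lemma 2.3, the restriction of $P_t$ to the set where the clause is true is a multiple of $Q_1$. Therefore the restrictions of $A$ and $B$ to the set where $\varphi_0$ is true are $A(\varphi_0)Q$ and $B(\varphi_0)Q$, where $Q=Q_1^{\otimes l}$. Put $b=B(\varphi_0)\le1/2$ and
$$A'=\frac{A-bQ}{1-b},\qquad B'=\frac{B-bQ}{1-b}.$$
These are distributions with $B'(\varphi_0)=0$, $A'(\varphi_0)\ge1/2$ and $\|A'^\times-B'^\times\|\le2k^{-2}$.

Take $\theta=\neg\varphi_0$, $P=(A'+B')/2$ and $\Delta=(A'-B')/2$. Then $|\Delta|\le P$ and $\Delta(\neg\theta)=P(\neg\theta)\ge1/4$. Finally,
$$\sum_y\frac{\Delta^\times(y)^2}{P^\times(y)}\le\|\Delta^\times\|\le k^{-2}.\qquad∎$$

**4.2. Proof of Theorem 1.3.** Let $\varphi$ be the conjunction of $k$ disjoint copies of the formula from Lemma 4.1. It is read-once and has depth three. Apply Lemma 2.1 with $\eta=(1-4\gamma)/2$ and $L=\lfloor c_\eta\sqrt k/2\rfloor$. For large $k$ its hypotheses hold and $ek\chi/L\le1/k$. By Fact 1.4(a), $m(\varphi)\ge k^{L/2}/2$, so $\log m(\varphi)\ge c\sqrt k\log k$. For
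$$k=\big\lfloor c\,n/((\log n)^3\log\log n)\big\rfloor$$
with a small constant $c$, the formula has at most $n$ attributes. The lower bound follows.

For the upper bound, a formula with $n$ occurrences of attributes has bounded-error quantum query complexity $O(\sqrt n)$ [16]. By [17], there is then a multilinear polynomial $p$ of degree $d=O(\sqrt n)$ with $0\le p\le1$ and $|p-\varphi|\le\gamma/2$ on the Boolean cube.

Code the truth values as $\pm1$ and $\times$ as $0$. For a polluted row $y$, put $G=p(y/\nu)$; this is the usual reweighting of monomials (cf. [10]). By multilinearity, $\mathsf E[G\mid X=x]=p(x)$, and the polynomial $t\mapsto p(ty)$ is bounded by $1$ on $[-1,1]$. The extremal property of $T_d$ gives $|G|\le T_d(1/\nu)\le(2/\nu)^d$. Apply Fact 1.4(b). ∎

## 5. DISCUSSION

**5.1.** We return to the question of preserving acceptance probabilities. Let $q$ be the Fisher quantifier at level $0.05$, and consider the two models of 1.4(a) built from the distributions of 2.5. On complete data, $q$ accepts with probability at most $0.05$ in the first model. In the second it accepts with probability at least $0.95$ once $m\ge m_0(\gamma)$, whatever $k$ is.

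On polluted data, the two acceptance probabilities of any extension of $q$ differ by at most $1/4$ as long as $m\le2^{L-1}$. Thus, for
$$m_0(\gamma)\le m\le2^{L-1}=\exp(k^{\alpha+o(1)}),$$
every extension changes the acceptance probability by more than $0.3$ in one of the two models. So [1, 3.11] cannot be carried over to composite formulas in this range, even approximately. The same holds for any class of pollution processes that contains ours.

**5.2. Note.** The decision functions of Section 3 look inside the formula, whereas the three extensions of [1] use only the three-valued values of $\varphi$ and $\psi$. Under that restriction, some associations cannot be detected from any number of objects.

Take $\varphi=(x_1\vee x_2)\,\&\,(x_3\vee x_4)$ and $\lambda=2-\nu^2$, so that $1<\lambda<(1+\varepsilon)^2$. After pollution, the rows $1010$ and $1111$ give $\varphi$ the value $1$ with probabilities $\nu^2$ and $(1+\varepsilon)^2\nu^2$. Some mixture $Q$ of them therefore does so with probability $\lambda\nu^2$. The rows $0010$ and $0000$ give the value $0$ with probabilities $\nu^2$ and $\lambda\nu^2$.

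Let $A$ mix $1010$ and $0000$ in the ratio $\lambda:1$, and let $B$ mix $Q$ and $0010$ in the ratio $1:\lambda$. Under both, each of the values $0$ and $1$ appears with probability $\lambda\nu^2/(1+\lambda)$. Nevertheless $A(\varphi)-B(\varphi)=(\lambda-1)/(\lambda+1)>0$.

**5.3.** All our bounds concern the worst distribution of rows, for fixed $\varepsilon$ and $\gamma$. The upper bounds also require the items to be erased independently at a known rate. The exponents of $k$ and $n$ are exact, and in 1.2(i) so is the order of $\log m_k$. The polylogarithmic factors between the bounds on $\log m_k$ in 1.2(ii), and on $\log m(\varphi)$ in 1.3, remain undetermined.
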